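# Private Statistical Queries with Relative Error over Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PREM mechanism of Ghazi et al. releases $(\varepsilon,\delta)$-differentially private synthetic data that preserves every counting query in a family $\mathcal F$ up to a factor $1\pm\zeta$ and an additive term $\tilde O(\log|\mathcal F|\sqrt{\log|\mathcal X|}/(\zeta\varepsilon))$, where $\mathcal X$ is the domain. We remove both cardinalities from this bound. The factor $\log|\mathcal F|$ can be replaced by the Littlestone dimension $\ell$, and $\log|\mathcal X|$ by the dual Littlestone dimension. A second mechanism has additive term $\tilde O(\ell\sqrt{v^*}(1/\zeta+\sqrt\ell)/\varepsilon)$, where $v^*$ is the dual VC dimension. In both cases one synthetic dataset serves all $\zeta$ simultaneously, and $\mathcal X$ and $\mathcal F$ may be infinite. Consequently, every family that admits nontrivial private release also admits relative error with an additive term polylogarithmic in the number of records and in $1/\delta$.

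## 1 Introduction

A basic task in differential privacy (DP) [DMNS06] is to publish the sizes of many subpopulations. These sizes can differ by orders of magnitude, so an error that is harmless for a large group may erase a small one.

Formally, the input is a dataset $D\in\mathcal X^n$, and a query $f:\mathcal X\to\{0,1\}$ has value $f(D)=\sum_{x\in D}f(x)$. A synthetic dataset $\widehat D$ is *$(\zeta,\alpha)$-accurate* for a family $\mathcal F$ if
$$|f(\widehat D)-f(D)|\le \zeta f(D)+\alpha\qquad\text{for all } f\in\mathcal F .$$
Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi and Sachdeva [GGK+25, Theorem 3.1] showed that $\alpha$ can be polylogarithmic in $n$, $|\mathcal F|$ and $|\mathcal X|$. Their theorem gives nothing for infinite domains or families, such as marginals of string-valued attributes. Table 1 compares it with our results.

| Reference | Error type | Additive term |
|---|---|---|
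| [HR10, HLM12] | Additive | $\tilde O\big((n\log\lvert\mathcal F\rvert\sqrt{\log\lvert\mathcal X\rvert}/\varepsilon)^{1/2}\big)$ |
| [GGKM21] | Additive | $\theta n$, once $n\ge\mathrm{poly}(\ell,\ell^*,\frac1\theta,\frac1\varepsilon,\log\frac1\delta)$ |
| [GGK+25] | Relative | $\frac1{\zeta\varepsilon}(\log n\log\frac1\delta)^{3/2}\sqrt{\log\lvert\mathcal X\rvert}\log\lvert\mathcal F\rvert$, up to lower-order logarithms |
| Theorem 3.1, finite case | Relative | $O\big(\frac1{\zeta\varepsilon}\log(n\lvert\mathcal F\rvert)\sqrt{\log(n\lvert\mathcal X\rvert/\delta)\log(1/\delta)}\big)$ |
| Theorem 3.1 | Relative | $O\big(\frac{\ell\sqrt{\ell^*}}{\zeta\varepsilon}\log^2\frac n\delta\big)$ |
| Theorem 3.5 | Relative | $O\big(\frac{\ell\sqrt{v^*}}{\varepsilon}(\frac1\zeta+\sqrt\ell)\log^{9/2}\frac n\delta\big)$ |

*Table 1: Bounds under $(\varepsilon,\delta)$-DP with constant failure probability.*

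**Our Contributions.** Let $\ell$, $\ell^*$ and $v^*$ be the Littlestone, dual Littlestone and dual VC dimensions of $\mathcal F$. They satisfy $\ell\le\log_2|\mathcal F|$ and $v^*\le\ell^*\le\log_2|\mathcal X|$, and they can be constant when both sets are infinite.

In Section 3.1 we obtain $\alpha=\tilde O(\ell\sqrt{\ell^*}/(\zeta\varepsilon))$. The precise bound is never worse than that of PREM, and the mechanism does not need to know $\zeta$. In Section 3.2 we replace $\ell^*$ by $v^*$, at the cost of logarithms and one extra term that is independent of $\zeta$. Here are three examples.

- *Marginals over arbitrary alphabets.* Let $\mathcal F$ consist of the conjunctions of at most $k$ equality tests on $p$ attributes. A record satisfies at most $(p+1)^k$ of them, so $\ell\le1+k\log_2(p+1)$. An online learner can discover a new attribute of an unknown record with each mistake, so $\ell^*\le p$. Hence $\alpha=\tilde O(k\sqrt p\log(p+1)/(\zeta\varepsilon))$, even for infinite alphabets.
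- *Hyperplanes in dimension $p$ over any field.* Predicting by the span of the positive examples gives $\ell,\ell^*\le p$. Hence $\alpha=\tilde O(p^{3/2}/(\zeta\varepsilon))$.
- *Subtree counts in a hierarchy of depth $h$.* Here $\ell=O(\log h)$ and $v^*=1$, while $\ell^*$ can be $h$. So the second theorem can be exponentially stronger than the first.

Section 4 derives from known lower bounds that Theorem 3.1 is tight in the worst case up to logarithms. It also shows that the factor $\sqrt{v^*}$ is necessary for every family, and that $\ell$ must be finite. The bounds in terms of dimensions are information-theoretic: we claim no efficient implementation for infinite families.

**Related Work.** The closest work is [GGK+25]. We take from it the use of individual privacy accounting for relative error and, in Section 3.2, the idea of peeling off a constant fraction of the records at a time. Our accounting lemma is a variant of the charging arguments of [GLM+10, KMS21, CL23]. Our first algorithm is a form of private multiplicative weights [HR10, HLM12]. Like the recent pure-DP mechanisms for additive error [Fit26, Zou26], it selects queries and never measures them. Our second algorithm uses boosting for queries [DRV10].

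Additive-error release for Littlestone classes is due to [BLM20, GGKM21]. The sample complexity of privately learning these classes was reduced to $\tilde O(\ell^6)$ in [GGKM21] and to $\tilde O(\ell^5)$ in [Lyu25]. Moran and Yan [MY26] made it nearly linear in $\ell$ using a model-theoretic rank, and the use of a rank to reach that dependence is theirs. Appendix A also uses a rank, along with ideas related to irreducibility [GGKM21], consistency dimension [CF20] and voting [HLM21]. It proves from scratch the cell-by-cell statement that we need. We know of no earlier relative-error guarantee for general Littlestone classes.

## 2 Preliminaries

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0<\beta,\delta\le1/2$. The notation $\tilde O$ hides powers of $\ln(n/(\beta\delta))$. Records are counted with multiplicity, and $g(D)=\sum_{x\in D}g(x)$ for any real function $g$. Measures on $\mathcal X$ and $\mathcal F$ are nonnegative and finitely supported, and $\mu(g)=\sum_z\mu(z)g(z)$.

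**Dimensions.** A decision tree of depth $t$ is a complete binary tree whose internal nodes are labeled by points of $\mathcal X$. A function $f:\mathcal X\to\{0,1\}$ reaches a leaf by following its own values. For $V\subseteq\{0,1\}^{\mathcal X}$, let $N_t(V)$ be the largest number of leaves that $V$ reaches in a tree of depth $t$.

The Littlestone dimension $\mathrm{Ldim}(V)$ is the largest $t$ with $N_t(V)=2^t$, and $\mathrm{Ldim}(\emptyset)=-1$. It is at least the VC dimension. If it is finite and $V\neq\emptyset$, then splitting $V$ by the value at any point leaves at least one part of smaller dimension. Induction on $t$ then gives
$$N_t(V)\le(t+1)^{\mathrm{Ldim}(V)}.\tag{1}$$
The dual of $\mathcal F$ consists of the maps $f\mapsto f(x)$ for $x\in\mathcal X$. We round $\ell,\ell^*,v^*$ up to $1$ if they are $0$. All three are finite when $\ell$ is (see [GGKM21]).

**Differential Privacy.** Two datasets in $\mathcal X^n$ are adjacent if they differ in one record.

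**Definition 2.1.** A mechanism $\mathcal M$ is *$(\varepsilon,\delta)$-DP* if $\Pr[\mathcal M(D)\in E]\le e^\varepsilon\Pr[\mathcal M(D')\in E]+\delta$ for all adjacent $D,D'$ and all events $E$.

Our mechanisms make a bounded number of draws, each from a finite set, and then postprocess the transcript. The next statement is proved in Appendix B.

**Proposition 2.2 (Individual accounting).** *Suppose that for all adjacent $D,D'$, the transcripts of $\mathcal M$ on $D$ and $D'$ are each within total variation $\delta/8$ of a corresponding auxiliary process. Suppose that, after any common history, the next draws of the two processes have laws $p$ and $p'\propto pe^{\psi}$. Suppose finally that there is a charge $c\ge0$, depending on the history and the draw, such that:*

- *$\psi^2\le\Delta^2$, $c\le\Delta^2$ and $\mathbb E_p[\psi^2]\le\mathbb E_p[c]$;*
- *the charges along every transcript sum to at most $V$.*

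*If $\Delta\le\varepsilon/(10\ln(2/\delta))$ and $V\le\varepsilon^2/(24\ln(2/\delta))$, then $\mathcal M$ is $(\varepsilon,\delta)$-DP.*

**Stable Priors.** An infinite family has no uniform distribution, so we use a substitute that depends on a finite set of points. For finite $P\subseteq\mathcal X$, the *$P$-cells* of $\mathcal F$ are its equivalence classes under agreement on $P$.

**Definition 2.3.** An *$(m,\gamma,d)$-stable prior* on $\mathcal F$ assigns a measure $\mu_P$ on $\mathcal F$ to each $P\subseteq\mathcal X$ with $|P|\le m$, so that:

1. $\mu_P(\mathcal F)\le1$, and $\mu_P(V)\ge e^{-d}$ for every $P$-cell $V$;
2. if $|P|<m$ and $x\in\mathcal X$, then $\sum_{f\in V}|\mu_{P\cup\{x\}}(f)-\mu_P(f)|\le\gamma\mu_P(V)$ for every $P$-cell $V$.

For finite $\mathcal F$, the uniform distribution is $(m,0,\ln|\mathcal F|)$-stable for every $m$. Appendix A proves the following.

**Proposition 2.4.** *For all $m\ge1$ and $0<\gamma\le1$, the family $\mathcal F$ has an $(m,\gamma,d)$-stable prior with $d=O(\ell\ln(2\ell m/\gamma))$.*

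Applied to the dual family, this gives measures $\nu_G$ on $\mathcal X$, indexed by finite $G\subseteq\mathcal F$, with $\ell^*$ in place of $\ell$. Two points lie in the same *$G$-cell* if all queries in $G$ agree on them.

Let $W\ge0$ be constant on $P$-cells. Let $P'\supseteq P$ have at most $j$ more points, with $j\gamma\le1$ and $|P'|\le m$. Adding the points one at a time gives
$$\sum_fW(f)\,|\mu_{P'}(f)-\mu_P(f)|\le\big((1+\gamma)^j-1\big)\mu_P(W)\le2j\gamma\,\mu_P(W).\tag{2}$$
Now consider a draw in which each outcome $(f,o)$ has weight $\mu_P(f)W_o(f)$, with every $W_o$ constant on $P$-cells. There may also be outcomes of fixed weight. By (2), replacing $\mu_P$ with $\mu_{P'}$ changes the law of this draw by at most $2j\gamma$ in total variation.

## 3 Algorithms for Synthetic Data over Arbitrary Domains

### 3.1 Algorithm for Bounded Dual Littlestone Dimension

**Theorem 3.1.** *Let $\mathcal F$ have finite Littlestone dimension, and put*
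$$d_{\mathcal F}=\min\Big\{\ln\frac{n|\mathcal F|}\beta,\ \ell\ln\frac n{\beta\delta}\Big\},\qquad d_{\mathcal X}=\min\Big\{\ln\frac{n|\mathcal X|}\beta,\ \ell^*\ln\frac n\beta\Big\},$$
$$A=\frac{C\,d_{\mathcal F}}\varepsilon\sqrt{\Big(d_{\mathcal X}+\ln\frac1\delta\Big)\ln\frac1\delta},$$
*where $C$ is a sufficiently large absolute constant. There is an $(\varepsilon,\delta)$-DP mechanism that maps $D\in\mathcal X^n$ to $\widehat D\in\mathcal X^n$ such that, with probability at least $1-\beta$,*
$$\Big|\sqrt{f(\widehat D)}-\sqrt{f(D)}\Big|\le\sqrt A\qquad\text{for all }f\in\mathcal F.$$
*In particular, $\widehat D$ is $(\zeta,2A/\zeta)$-accurate for all $\zeta\in(0,1]$ simultaneously.*

The last sentence follows from $2\sqrt{Af(D)}+A\le\zeta f(D)+2A/\zeta$.

To compare with PREM, use the first term of each minimum. For $\beta\ge\delta$ this gives $A=O(\varepsilon^{-1}\ln^{3/2}n\,\ln(1/\delta)\sqrt{\ln|\mathcal X|}\,\ln(|\mathcal F|/\beta))$. Smaller $\beta$ costs nothing: use privacy parameter $\delta/2$ and failure probability $\delta/8$, and return $D$ whenever the output is inaccurate.

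**Proof Intuition.** A multiplicative update of step size $\eta$ costs about $\eta^2$ in privacy, but only to the records it touches. The usual potential argument bounds the *average* of these accumulated costs, which we call loads. Privacy requires a bound on the *largest* load.

We therefore give each point a priority that grows when its load outpaces its progress. Only points below a priority threshold are updated. The threshold is selected together with the query, under a power-law prior. This ensures that the points nearest the threshold benefit in expectation, so with high probability no record ever has to be discarded.

Stable priors enter twice. One supplies the base measure for selecting queries, and the other supplies the base measure on the domain.

#### 3.1.1 Multiplicative Weights with Priorities

If $A\ge n$, any fixed output proves the theorem. So assume $A<n$, which implies $\ell\le2d_{\mathcal F}\le 2n$ and $\ell^*\le2d_{\mathcal X}\le2n^2$. Set
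$$R=\lceil4n^3/\beta\rceil,\quad T=4R^2,\quad\xi=\frac1{12R^2},\quad\mathcal E=\{\pm2^{-j}:2\le j\le2+\lceil\log_2n\rceil\}.$$
Let $c_0$ be the absolute constant from Lemma 3.2 below. Fix an $(R^{c_0}+n+1,\ \delta/(16T),\ d_1)$-stable prior $\mu$ on $\mathcal F$ and a $(T,\xi,d_2)$-stable prior $\nu$ on $\mathcal X$. For each, take the better of the uniform prior and Proposition 2.4. Then $d_1+\ln R=O(d_{\mathcal F})$ and $d_2+\ln R=O(d_{\mathcal X})$. Put
$$\Lambda=d_2+\ln R,\quad\lambda=\frac{\ln R}\Lambda,\quad\sigma=\frac{19}\varepsilon\sqrt{\Big(\Lambda+\ln\frac2\delta\Big)\ln\frac2\delta},\quad A_0=\sigma(d_1+8\ln R).$$
For large $C$ we have $256A_0\le A<n$. Hence $1\le\sigma\le n$ and $1\le1/\lambda\le\Lambda\le n^2$.

Let $\tau$ be a random variable with $\Pr[\tau>u]=\min\{1,(Ru)^{-2}\}$ for $u>0$.

> **Algorithm 1: PriorityMW.** Start with $G=\emptyset$ and the functions $a\equiv b\equiv1$ on $\mathcal X$. Repeat the following for $T$ rounds, and fail if no round returns.
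>
> 1. If $\nu_G(b)>R$, fail.
> 2. Let $w=(b/a)\,\nu_G$ and $Y_u=\{x:a(x)\le\min(u,R)\}$. By a fixed rule, choose a measure $\tilde w$ on at most $R^{c_0}$ points such that $|\tilde w(f1_{Y_u})-w(f1_{Y_u})|\le\xi$ for all $f\in\mathcal F$ and $u>0$.
> 3. Let $P$ consist of the records of $D$ and the support of $\tilde w$. Define
> $$S_D(f,\eta,Y)=\eta\,(f1_Y)(D)-(\eta+2\eta^2)\,\tilde w(f1_Y).$$
> Draw one outcome with probability proportional to its weight. The outcome STOP has weight $1$. A triple $o=(f,\eta,Y)$ with $\eta\in\mathcal E$ has weight
> $$\mathrm{wt}(o)=\mu_P(f)\cdot|\mathcal E|^{-1}\cdot\Pr[Y_\tau=Y]\cdot e^{S_D(o)/\sigma}.$$
> 4. On STOP, return $\widehat w=1_{Y_R}\tilde w$. Otherwise add $f$ to $G$ and set
> $$a\leftarrow a\cdot(1-\lambda\eta f1_Y),\qquad b\leftarrow b\cdot\big(1+(\eta+2\eta^2)f1_Y\big).$$

The state $(G,a,b,\tilde w)$ is a function of the transcript. By induction, the priority $a$ and the function $b$ are constant on $G$-cells, so each round has only finitely many sets $Y_u$. An update *touches* $x$ if $(f1_Y)(x)=1$. The *load* of $x$ is the sum of $\eta^2$ over the updates that touch it.

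**Lemma 3.2.** *Along every transcript, each $x\in\mathcal X$ has load at most $7\Lambda$. In every round that passes Step 1, we have $a\ge1/R$ everywhere, and $\tilde w$ exists for a suitable absolute constant $c_0$.*

*Proof.* For $|\eta|\le1/4$, Bernoulli's inequality gives
$$(1-\lambda\eta)^{1/\lambda}(1+\eta+2\eta^2)\ge(1-\eta)(1+\eta+2\eta^2)\ge1+\eta^2/2\ge e^{\eta^2/3}.$$
So at all times
$$\lambda^{-1}\ln a(x)+\ln b(x)\ge\mathrm{load}(x)/3.\tag{3}$$
Suppose a round passes Step 1. The $G$-cell of $x$ has mass at least $e^{-d_2}$, so $b(x)e^{-d_2}\le R$, that is, $\ln b(x)\le\Lambda$. By (3), $a(x)\ge e^{-\lambda\Lambda}=1/R$. If the round touches $x$, then $a(x)\le R$. In that case (3) bounds its load by $6\Lambda$ before the update, and hence by $7\Lambda$ after it.

Next, $w(\mathcal X)\le R\,\nu_G(b)\le R^2$. The sets $Y_u$ are nested, so the functions $f1_{Y_u}$ have at most $(j+1)^{\ell+1}$ restrictions to any $j$ points. Their VC dimension is therefore polynomial in $\ell\le R$. By the uniform convergence theorem [VC71], a rescaled sample of $\mathrm{poly}(\ell,R^2/\xi)\le R^{c_0}$ points from $w$ is a valid $\tilde w$ with positive probability. ∎

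#### 3.1.2 Progress from a Selected Threshold

Fix a round that passes Step 1, and let $Z$ be the total weight of the triples. The *gain* of a triple is its score weighted by priority:
$$\mathrm{gain}(f,\eta,Y)=\eta\,(af1_Y)(D)-(\eta+2\eta^2)\,\tilde w(af1_Y).$$
A large score does not imply a positive gain. The choice of threshold repairs this on average.

**Lemma 3.3.** $\displaystyle\sum_o\mathrm{wt}(o)\,\mathrm{gain}(o)\ge\frac\sigma R\Big(\frac Z2-1\Big)$.

*Proof.* For every $t>0$ we have the pointwise identity
$$a1_{Y_t}=\int_0^t(1_{Y_t}-1_{Y_u})\,du,\tag{4}$$
whose integrand vanishes for $u\ge R$. Fix $f$ and $\eta$, and write $S(u)=S_D(f,\eta,Y_u)$ and $h(u)=e^{S(u)/\sigma}$. By Lemma 3.2, $h(u)=1$ for $u<1/R$. From (4) and the inequality $e^y(y-z)\ge e^y-e^z$,
$$h(t)\,\mathrm{gain}(f,\eta,Y_t)=\int_0^th(t)\big(S(t)-S(u)\big)\,du\ge\sigma\int_0^t\big(h(t)-h(u)\big)\,du.$$
For $u\ge1/R$, the tail $\Pr[\tau>u]$ equals $u/2$ times the density of $\tau$ at $u$. Therefore
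$$\frac{\mathbb E[h(\tau)\,\mathrm{gain}(f,\eta,Y_\tau)]}{\sigma}\ge\mathbb E[\tau h(\tau)]-\int_0^\infty\Pr[\tau>u]\,h(u)\,du=\frac{\mathbb E[\tau h(\tau)]}2-\frac1R.$$
Since $\tau\ge1/R$, the right side is at least $(\mathbb E[h(\tau)]/2-1)/R$. Now sum over $(f,\eta)$ with the weights $\mu_P(f)/|\mathcal E|$, whose total is at most $1$. ∎

#### 3.1.3 Termination and Proof of Theorem 3.1

**Claim 3.4.** *With probability at least $1-\beta/2$, Algorithm 1 draws STOP, and at that time all records of $D$ lie in $Y_R$.*

*Proof.* Let $\Phi=\lambda^{-1}a(D)+\nu_G(b)$, and consider an update by $o=(f,\eta,Y)$. The first term of $\Phi$ changes by $-\eta(af1_Y)(D)$. With $\nu_G$ held fixed, the second changes by $(\eta+2\eta^2)w(af1_Y)$. By (4), replacing $w$ with $\tilde w$ in this expression costs at most $\frac38\cdot2\xi R\le\xi R$.

The new $b$ is at most twice the old one, which is constant on $G$-cells. So passing from $\nu_G$ to $\nu_{G\cup\{f\}}$ costs at most $2\xi\nu_G(b)\le2\xi R$. Altogether, $\Phi$ increases by at most $-\mathrm{gain}(o)+1/(4R)$.

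Define
$$\Psi=\Phi+\frac\sigma{4R}\cdot(\text{number of updates})+\frac\sigma R\cdot1[\text{STOP has not been drawn}],$$
and freeze it when the algorithm ends. By Lemma 3.3 and $\sigma\ge1$, its expected change in a round is at most
$$\frac1{1+Z}\Big[-\frac\sigma R-\frac\sigma R\Big(\frac Z2-1\Big)+\frac{\sigma Z}{2R}\Big]=0.$$
Thus $\Psi$ is a nonnegative supermartingale. Its initial value is at most $n^3+2\le\beta R/2$. By the maximal inequality, $\Psi<R$ throughout with probability at least $1-\beta/2$.

On this event Step 1 never fails, and fewer than $4R^2=T$ updates occur, so STOP is drawn. Moreover, $a(x)<\lambda R\le R$ for each record $x$. ∎

**Proof of Theorem 3.1.** *Privacy.* Let $D'$ replace the record $x$ by $x'$. As auxiliary processes, run Algorithm 1 on $D$ and on $D'$, but let $P$ contain the records of both datasets. Each score is constant on the cells of the original $P$. By (2), each draw changes by at most $\delta/(8T)$ in total variation, and so each transcript changes by at most $\delta/8$.

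After a common history, the two processes have $p'\propto pe^\psi$, where $\psi(\text{STOP})=0$ and
$$\psi(f,\eta,Y)=\frac\eta\sigma\big((f1_Y)(x')-(f1_Y)(x)\big).$$
Take $c=\psi^2$ and $\Delta=1/(4\sigma)$. Lemma 3.2 bounds the total charge by $V=14\Lambda/\sigma^2$. By the choice of $\sigma$, Proposition 2.2 applies.

*Accuracy.* A round with $Z>2T/\beta$ draws STOP with probability below $\beta/(2T)$. So with probability at least $1-\beta$, the conclusion of Claim 3.4 holds and the last round has $Z\le2T/\beta\le R^3$. Assume this event.

Fix any $f\in\mathcal F$, and put $y=f(D)$ and $\hat y=\widehat w(f)$. In the last round, the score is constant on the $P$-cell of $f$, which has mass at least $e^{-d_1}$. Also $\Pr[Y_\tau=Y_R]\ge R^{-4}$ and $|\mathcal E|\le R$. The bound on $Z$ therefore gives
$$\eta(y-\hat y)-2\eta^2\hat y=S_D(f,\eta,Y_R)\le A_0\qquad\text{for all }\eta\in\mathcal E.$$
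Using both signs of $\eta$, and then $\hat y\le y+|y-\hat y|$, we get
$$|y-\hat y|\le4\eta y+2A_0/\eta\qquad\text{for all positive }\eta\in\mathcal E.$$
If $y\le16A_0$, take $\eta=1/4$ to obtain $\hat y\le40A_0$. Otherwise take $\eta\in\mathcal E$ between $\frac12\sqrt{A_0/y}$ and $\sqrt{A_0/y}$ to obtain $|y-\hat y|\le8\sqrt{A_0y}$. In both cases $|\sqrt y-\sqrt{\hat y}|\le8\sqrt{A_0}$.

By a fixed rule, output a dataset $\widehat D\in\mathcal X^n$ with $\big|\sqrt{f(\widehat D)}-\sqrt{\widehat w(f)}\big|\le8\sqrt{A_0}$ for all $f$. If there is none, or if the algorithm failed, output a fixed dataset. This is postprocessing. On our event $D$ itself qualifies, so the triangle inequality gives error at most $16\sqrt{A_0}\le\sqrt A$. ∎

With uniform priors one may take $\tilde w=w$. Algorithm 1 then computes the fractional histogram $\widehat w$ with $\mathrm{poly}(n,|\mathcal X|,|\mathcal F|,1/\beta)$ real operations.

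### 3.2 Algorithm for Bounded Dual VC Dimension

**Theorem 3.5.** *Let $\mathcal F$ have finite Littlestone dimension, and let $L=\ln(n/(\beta\delta))$. For some $A'=O(\ell\sqrt{v^*}L^4/\varepsilon)$, there is an $(\varepsilon,\delta)$-DP mechanism that maps $D\in\mathcal X^n$ to $\widehat D\in\mathcal X^n$ such that, with probability at least $1-\beta$,*
$$|f(\widehat D)-f(D)|\le\sqrt{A'f(D)}+\sqrt{\ell L}\,A'\qquad\text{for all }f\in\mathcal F.$$
*In particular, for all $\zeta\in(0,1]$ simultaneously, $\widehat D$ is $(\zeta,\alpha)$-accurate with*
$$\alpha=\tilde O\Big(\frac{\ell\sqrt{v^*}}{\zeta\varepsilon}+\frac{\ell^{3/2}\sqrt{v^*}}\varepsilon\Big).$$

**Proof Intuition.** We privately collect polynomially many queries $G$ and round each record to a representative of its $G$-cell. There are only $e^{O(v^*L)}$ cells, so Theorem 3.1 on the cells has $d_{\mathcal X}=O(v^*L)$.

The rounding must affect each query in $\mathcal F$ on only a few records. We arrange this by boosting the queries on which earlier roundings erred. Rounding errors are nonnegative counts, so setting aside a heavily charged record can only lower the boosting potential. Such records are handled in a later phase.

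#### 3.2.1 Rounding the Domain Privately

The parameters below are separate from those of Section 3.1. For a large absolute constant $c_1$, put
$$I=\lceil\log_2n\rceil,\quad J=\lceil c_1\ell L\rceil,\quad u=c_1v^*L,\quad\Gamma=202c_1LJ^2u,\quad s=\frac{70}\varepsilon\sqrt{IJ\Gamma L}.$$
Thus $s=O(\ell^{3/2}\sqrt{v^*}L^{7/2}/\varepsilon)$. The theorem is trivial if $s>n$, so assume $s\le n$. This implies $\ell,v^*\le n^2$.

Let $T=101IJnu$, which will bound the number of draws, and let $\gamma=\delta/(16JT)$. By Proposition 2.4 there is an $((n+1)(J+1),\gamma,d)$-stable prior $\mu$ on $\mathcal F$ with $d=O(\ell(L+\ln c_1))$. Since also $\ln(JT/\beta)=O(L+\ln c_1)$, a large $c_1$ ensures
$$d\le J/10\qquad\text{and}\qquad JTe^{-c_1L}\le\beta/4.\tag{5}$$

> **Algorithm 2: RoundDomain.** Start with $G=\emptyset$. For $r=1,2,\dots$, while $n_r:=n/2^{r-1}\ge s$, run the following phase.
>
> 1. Let the active set be $B=\mathcal X\setminus(B_1\cup\dots\cup B_{r-1})$. Give every point a counter equal to $0$.
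> 2. For each round $j=1,\dots,J$:
>    - Let $P_j=\{x,\varphi_{r,1}(x),\dots,\varphi_{r,j-1}(x):x\in D\}$.
>    - Repeat the following $M_r=\lceil100n_ru/s\rceil$ times.
>      - (a) For $i<j$, let $\mathrm{err}_i(f)$ count the records $x$ in the current $B$ with $f(x)\ne f(\varphi_{r,i}(x))$. Let $t_i(f)=e^{-\mathrm{err}_i(f)/s}$.
>      - (b) Draw $(f,z)\in\mathcal F\times\{0,1\}^{j-1}$ with probability proportional to $\mu_{P_j}(f)\prod_{i:z_i=1}t_i(f)\prod_{i:z_i=0}(3-2t_i(f))$. Add $f$ to $G$.
>      - (c) Increase the counter of each $x\in B$ by $\sum_{i<j}z_i\,1[f(x)\ne f(\varphi_{r,i}(x))]$. Remove from $B$ every point whose counter is at least $\Gamma$.
>    - Let $\varphi_{r,j}$ send each point to a representative of its $G$-cell, chosen by a fixed rule.
> 3. Set $B_r=B$.
>
> Return $G$, the sets $B_r$, and the maps $\varphi_{r,j}$.

There are at most $I$ phases, and $M_r\le101n_ru/s$, so there are at most $T$ draws. The transcript determines the counters, the sets $B_r$ and the maps $\varphi_{r,j}$. Each of these depends on a point only through its final $G$-cell.

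**Lemma 3.6.** *Algorithm 2 is $(\varepsilon,\delta)$-DP. With probability at least $1-\beta/2$, both of the following hold.*

1. *Fewer than $s$ records lie outside $\bigcup_rB_r$.*
2. *For each $f\in\mathcal F$ and each $r$, more than half of the $j\in\{1,\dots,J\}$ have $f(x)\ne f(\varphi_{r,j}(x))$ for fewer than $s$ records $x\in B_r$.*

*Proof.* In each draw,
$$t_i(f)/3\le\Pr[z_i=1\mid f]=\frac{t_i(f)}{3-t_i(f)}\le t_i(f).\tag{6}$$

*Privacy.* Let $D'$ replace $x$ by $x'$. In the auxiliary processes, form $P_j$ from the records of both datasets. This adds at most $J$ points. By (2), each transcript changes by at most $2J\gamma T=\delta/8$ in total variation.

Fix a common history. Let $e_i(f)$ indicate that some active $y\in\{x,x'\}$ has $f(y)\ne f(\varphi_{r,i}(y))$. Passing from $D$ to $D'$ changes $\mathrm{err}_i$ by at most $e_i$, and hence changes $t_i$ by at most $2e_it_i/s$. The logarithm of the $i$th factor in (b) thus changes by at most $e_i/s$ if $z_i=1$. It changes by at most $4e_it_i/s$ if $z_i=0$, because that factor is at least $1$. So $|\psi|\le4J/s$, and Cauchy–Schwarz gives
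$$\psi^2\le\frac J{s^2}\sum_ie_i(z_i+16t_i).$$
By (6), the charge $c=49Js^{-2}\sum_ie_iz_i$ satisfies $\mathbb E_p[\psi^2]\le\mathbb E_p[c]$. In each phase, the counters of $x$ and $x'$ never exceed $\Gamma+J\le2\Gamma$. By the choice of $s$, Proposition 2.2 applies with $\Delta=7J/s$ and $V=196IJ\Gamma/s^2$.

*Item 1.* By (5) and (6), except with probability $\beta/4$, no draw has $z_i=1$ while $\mathrm{err}_i(f)>c_1Ls$. On this event, the counters of all records in phase $r$ sum to at most
$$JM_r\cdot Jc_1Ls\le\Gamma n_r/2.$$
So at most $n_r/2$ records are removed. By induction, phase $r$ begins with at most $n_r$ active records, and fewer than $s$ remain after the last phase.

*Item 2.* Fix a phase. In round $j$, the marginal law of $f$ in each draw is proportional to $\mu_{P_j}W$, where
$$W(f)=\prod_{i<j}\frac{3-t_i(f)}2.$$
This function is constant on $P_j$-cells, and it can only decrease when points leave $B$. Let $W_j$ and $\overline W_j$ be its values before and after the draws of round $j$, and let $Z_j=\mu_{P_j}(W_j)$. Define $P_{J+1}$, $W_{J+1}$ and $Z_{J+1}$ by the same formulas at the end of the phase.

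For the analysis, generate each draw of round $j$ as follows. Propose $f$ from $\mu_{P_j}W_j/Z_j$, and keep it with probability $W(f)/W_j(f)$. If it is rejected, draw afresh from the correct marginal. The resulting $f$ has the correct law.

The sets $E_{x,y}=\{f:f(x)\ne f(y)\}$ are symmetric differences of two members of the dual family, so they have VC dimension $O(v^*)$. The set $E_{x,\varphi_{r,j}(x)}$ contains no kept proposal. Apply Lemma C.1 with failure probability $\beta/(4IJ)$. For large $c_1$ it gives
$$\mu_{P_j}\big(\overline W_j1_{E_{x,\varphi_{r,j}(x)}}\big)\le uZ_j/M_r\qquad\text{for all }x\in\mathcal X.$$
Assume this in all rounds of all phases, which fails with probability at most $\beta/4$. Summing over the at most $n_r$ active records yields $\mu_{P_j}(\overline W_j\,\mathrm{err}_j)\le sZ_j/100$.

Now $W_{j+1}\le\overline W_j\min\{3/2,\ 1+\mathrm{err}_j/(2s)\}$, and $P_{j+1}$ adds at most $n$ points to $P_j$. By (2),
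$$Z_{j+1}\le\mu_{P_j}(W_{j+1})+3n\gamma Z_j\le(1+1/200+3n\gamma)Z_j\le1.01Z_j.$$
We have $Z_1\le1$, and every $P_{J+1}$-cell has mass at least $e^{-d}$. Hence every $f\in\mathcal F$ satisfies
$$W_{J+1}(f)\le e^{J/10}\,1.01^J<1.3^{J/2}.$$
Every factor of $W_{J+1}(f)$ is at least $1$, and it exceeds $1.3$ when $\mathrm{err}_j(f)\ge s$ on the final active set $B_r$. So this happens for fewer than half of the indices $j$. ∎

#### 3.2.2 Proof of Theorem 3.5

Run Algorithm 2 with privacy parameters $(\varepsilon/2,\delta/2)$. Let $\mathcal X'$ be the set of $G$-cells. By Sauer's lemma, $\ln|\mathcal X'|\le v^*\ln(T+1)=O(v^*L)$. Let $\mathcal F'$ consist of the functions
$$g_{r,j,f}=1_{B_r}\cdot(f\circ\varphi_{r,j}),$$
viewed as queries on $\mathcal X'$.

For fixed $r$ and $j$, these functions have Littlestone dimension at most $\ell$, since $\varphi_{r,j}$ maps a tree shattered by them to a tree shattered by $\mathcal F$. By (1), the number $t=\mathrm{Ldim}(\mathcal F')$ satisfies $2^t\le IJ(t+1)^\ell$. Hence $t=O(\ell L)$.

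Apply Theorem 3.1 to $\mathcal F'$ and the cells of the records, with parameters $(\varepsilon/2,\delta/2,\beta/2)$. It returns a dataset $\widetilde D$, with $A=O(\ell\sqrt{v^*}L^3/\varepsilon)$. By basic composition, the two stages together are $(\varepsilon,\delta)$-DP. Both succeed with probability at least $1-\beta$. Define
$$\hat e_f=\sum_r\operatorname{median}_j\ g_{r,j,f}(\widetilde D).$$
Write $y_r=(f1_{B_r})(D)$. By Lemma 3.6, more than half of the indices $j$ satisfy
$$|g_{r,j,f}(\widetilde D)-y_r|\le2\sqrt{A(y_r+s)}+A+s\le2\sqrt{Ay_r}+2(A+s).$$
The median satisfies the same bound. Summing over $r$, applying Cauchy–Schwarz, and adding the leftover records gives
$$|\hat e_f-f(D)|\le\sqrt{A_1f(D)}+A_2,\qquad A_1=4IA,\quad A_2=2I(A+s)+s.\tag{7}$$
As postprocessing, output a dataset $\widehat D\in\mathcal X^n$ that satisfies (7) in place of $D$ for all $f$, or a fixed dataset if there is none. On the success event, $q=|f(\widehat D)-f(D)|$ obeys $q\le2\sqrt{A_1f(D)}+\sqrt{A_1q}+2A_2$. Therefore
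$$q\le4\sqrt{A_1f(D)}+A_1+4A_2.$$
Since $A_1=O(\ell\sqrt{v^*}L^4/\varepsilon)$ and $A_2=O(\ell^{3/2}\sqrt{v^*}L^{9/2}/\varepsilon)$, the theorem follows. ∎

## 4 Lower Bounds

The statements in this section are consequences of known lower bounds.

**Worst-Case Families.** Suppose that $|\mathcal X|=\omega(\log k)$ and $k=\omega(\log|\mathcal X|)$, and that
$$\frac1{|\mathcal X|}\le\delta<\frac1{\log|\mathcal X|\log k},\qquad\frac{2^{-\ln^{1/9}|\mathcal X|}}{10}\le\frac\alpha n\le\zeta<\frac1{10}.$$
Building on [LT25], Theorem 4.1 of [GGK+25] gives a family of $k$ queries for which $(\zeta,\alpha)$-accuracy in expectation requires
$$\alpha=\Omega\Big(\frac{\ln k\sqrt{\ln|\mathcal X|\ln(1/\delta)}}{\zeta\varepsilon}\Big),\quad\text{and hence}\quad\alpha=\Omega\Big(\frac{\ell\sqrt{\ell^*\ln(1/\delta)}}{\zeta\varepsilon}\Big).$$
Our guarantees hold in expectation on taking $\beta=1/n$. In this range, Theorem 3.1 is therefore tight up to a factor $O(\ln^{3/2}(n/\delta))$. It is tight up to a constant if also $n\le\min\{k,|\mathcal X|\}^{O(1)}$. Theorem 3.5 is tight up to logarithms when $\zeta\le1/\sqrt\ell$.

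**Proposition 4.1.** *Suppose that a $(1/10,\delta)$-DP mechanism on $n$ records is $(\zeta,\alpha)$-accurate for $\mathcal F$ with probability at least $3/4$, where $\delta\le1/(50n^2)$, $\zeta\le1/10$ and $\alpha\ge1$.*

1. *We have $\alpha\ge\min\{n/5,\ \Omega(\sqrt{v^*}/\mathrm{polylog}\,v^*)\}$.*
2. *If $\mathrm{Ldim}(\mathcal F)=\infty$, then $\alpha\ge2n/5$.*

*Proof.* For item 1, choose $v^*$ queries on which $\mathcal X$ realizes all patterns. Suppose $n'=\lceil5\alpha\rceil\le n$. Encode $n'$ vectors from $\{0,1\}^{v^*}$ as points, and pad with a point whose pattern is zero. The mechanism then estimates all coordinate sums within $n'/3$. Under $(1,o(1/n'))$-DP, this requires $n'=\Omega(\sqrt{v^*}/\mathrm{polylog}\,v^*)$ [BUV14].

Item 2 follows the argument used in [GGKM21]. By Shelah's theorem (see [ALMM19]), for every $N$ there are points $x_1,\dots,x_N$ and queries $f_1,\dots,f_N$ with $f_j(x_i)=1[i\le j]$. Consider datasets on these points. If $\alpha<2n/5$, all errors are below $n/2$. The first $j$ with $f_j(\widehat D)\ge n/2$ then lies between the smallest and largest index in the data. Finding such an index with these privacy and success parameters requires $n=\Omega(\log^*N)$ [BNSV15], which fails for large $N$. ∎

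## 5 Conclusion and Discussion

At the privacy parameters of Proposition 4.1, our results give a dichotomy. If the Littlestone dimension is infinite, the additive term must be linear in $n$. If it is finite, one synthetic dataset answers every query with error $\tilde O(\sqrt{f(D)}+1)$, where the constants depend on the family only through $\ell$ and $v^*$.

Two questions remain. First, we do not know whether the term $\ell^{3/2}\sqrt{v^*}/\varepsilon$ in Theorem 3.5 is necessary. It comes entirely from Algorithm 2, and removing a factor $\sqrt\ell$ there would give $\tilde O(\ell\sqrt{v^*}/(\zeta\varepsilon))$ for all $\zeta$. Second, our stable priors are not constructive. Efficient versions for particular families, such as marginals over large alphabets, would be a first step toward running these mechanisms.

## Appendix A. Stable Priors for Littlestone Classes

We prove Proposition 2.4. The plan is to cover each cell by a canonical finite collection of weighted neighborhoods, and to show that splitting a cell barely changes this collection. Put
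$$\kappa=\frac\gamma{8m},\quad K=\Big\lceil\frac{5\ell^2}{\kappa^2}\Big\rceil,\quad M=2(m+1),\quad Q=16K^2,\quad\theta=2Q^{-1/2}=\frac1{2K}\le\kappa.$$
A *pattern* is a finite set $\rho\subseteq\mathcal X\times\{0,1\}$, and $V[\rho]$ denotes the members of $V$ that agree with it. We abbreviate $V[\{(x,y)\}]$ to $V[x,y]$, and we regard a restriction $g|_P$ as a pattern.

### A.1 A Closure of the Family

Let $H\supseteq\mathcal F$ consist of all $g:\mathcal X\to\{0,1\}$ that agree, on each set of at most $K$ points, with some member of $\mathcal F$. A branch in a tree of depth $\ell+1$ has at most $K$ points, so $\mathrm{Ldim}(H)\le\ell$.

**Lemma A.1.** *For each $g\in H$ there is a finitely supported distribution $p_g$ on $\mathcal F$ with $\Pr_{f\sim p_g}[f(x)\ne g(x)]\le\kappa$ for all $x\in\mathcal X$.*

*Proof.* Start with $V=\mathcal F$ and $t=K$. While $t\ge1$ and some $x$ satisfies
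$$N_{t-1}(V[x,g(x)])<(1-\kappa/2)N_t(V),$$
replace $V$ by $V[x,g(x)]$ and decrease $t$ by one. The class stays nonempty because $g\in H$. The process cannot reach $t=0$, since (1) would then give
$$1\le(1-\kappa/2)^K(K+1)^\ell\le e^{-\kappa K/2+\ell\sqrt K}<1.$$
For every $x$ we have $N_t(V)\ge N_{t-1}(V[x,0])+N_{t-1}(V[x,1])$. When the process stops, $N_{t-1}(V)\ge N_t(V)/2$, and so
$$N_{t-1}(V[x,1-g(x)])\le\tfrac\kappa2N_t(V)\le\kappa N_{t-1}(V)\qquad\text{for all }x.$$
Take a tree of depth $t-1$ in which $V$ reaches $N_{t-1}(V)$ leaves. Choose one member of $V$ for each of these leaves, and let $p_g$ be uniform on them. Those that disagree with $g$ at $x$ reach distinct leaves, so they form at most a $\kappa$ fraction. ∎

### A.2 Canonical Covers

Define $\mathrm{rk}(\rho)=\mathrm{Ldim}(H[\rho])+|\rho|/M$. For $g\in H$, fix a finite set $P_g$ that minimizes $\mathrm{rk}(g|_{P_g})$, and call the minimum $r(g)$. It is attained because these ranks are nonnegative multiples of $1/M$. Comparing with the empty set gives $r(g)\le\ell$ and $|P_g|\le M\ell\le K$. The *neighborhood* and *weight* of $g$ are
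$$U(g)=H[g|_{P_g}],\qquad\omega(g)=Q^{r(g)}\ge1.$$
For $g\notin H$, fix a set $P_g$ of at most $K$ points on which no member of $\mathcal F$ agrees with $g$. Then no member of $H$ agrees with $g$ there either.

Let $g\in H$ and $x\in\mathcal X$. By minimality, $U(g)[x,g(x)]$ has the same dimension as $U(g)$. So $U(g)[x,1-g(x)]$ has smaller dimension. For every pattern $\pi$ with $|\pi|\le m$, it follows that
$$\mathrm{rk}\big(\pi\cup g|_{P_g}\cup\{(x,1-g(x))\}\big)\le r(g)-1+\frac{m+1}M=r(g)-\frac12.\tag{8}$$
In particular, every $h\in U(g)\setminus\{g\}$ has $r(h)<r(g)$.

A *cover* of $\rho$ is a finite set $\mathcal A\subseteq H[\rho]$ with $H[\rho]\subseteq\bigcup_{g\in\mathcal A}U(g)$. Its weight is $\omega(\mathcal A)=\sum_{g\in\mathcal A}\omega(g)$.

**Lemma A.2.** *Every pattern $\rho$ has a cover of weight at most $2Q^{\mathrm{rk}(\rho)}$.*

*Proof.* We use induction on $\mathrm{Ldim}(H[\rho])$. The empty class has the empty cover. Otherwise, for each $x$ choose $g(x)$ so that the pattern $\rho_x=\rho\cup\{(x,1-g(x))\}$ defines a class of smaller dimension. This $g$ agrees with $\rho$, and $\mathrm{rk}(\rho_x)\le\mathrm{rk}(\rho)-1/2$.

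A member of $H[\rho]$ either lies in $H[\rho_x]$ for some $x\in P_g$, or agrees with $g$ on $P_g$. The second case forces $g\in H$, and then $r(g)\le\mathrm{rk}(\rho)$. Take the union of the inductive covers of $\rho_x$ for $x\in P_g$, and add $g$ if $g\in H$. This cover has weight at most $(K\theta+1)Q^{\mathrm{rk}(\rho)}\le2Q^{\mathrm{rk}(\rho)}$. ∎

By Lemma A.2, the pattern in (8) has a cover $\mathcal J(\pi,g,x)$ of weight at most $\theta\omega(g)$. Call a cover *reduced* if none of its members lies in the neighborhood of another.

**Lemma A.3.** *Each pattern $\pi$ with $|\pi|\le m$ has a unique reduced cover $\mathcal C(\pi)$. Every cover $\mathcal A$ of $\pi$ satisfies*
$$\omega\big(\mathcal A\,\triangle\,\mathcal C(\pi)\big)\le3\big(\omega(\mathcal A)-\omega(\mathcal C(\pi))\big).$$
*In particular, $\mathcal C(\pi)$ has minimum weight.*

*Proof.* Suppose that $g\in U(g')$ for distinct $g,g'\in\mathcal A$. Then $g$ and $g'$ agree on $P_{g'}$, so each member of $U(g)\setminus U(g')$ disagrees with $g$ somewhere on $P_{g'}$. We may therefore replace $g$ by $\bigcup_{x\in P_{g'}}\mathcal J(\pi,g,x)$ and still have a cover.

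The added weight is at most $K\theta\omega(g)=\omega(g)/2$. So this step lowers the weight by at least $\omega(g)/2\ge1/2$, and it changes members of total weight at most $3\omega(g)/2$. After finitely many steps we reach a reduced cover that satisfies the stated inequality.

For uniqueness, suppose that $\mathcal A\ne\mathcal A'$ are both reduced. Choose $g\in\mathcal A\triangle\mathcal A'$ with the largest $r(g)$, say $g\in\mathcal A$. Then $g\in U(g')$ for some $g'\in\mathcal A'$, and $g'\ne g$. Since $\mathcal A$ is reduced, $g'\notin\mathcal A$. But $r(g')>r(g)$, a contradiction. ∎

**Lemma A.4.** *Let $|\pi|<m$ and $x\in\mathcal X$. Put $\pi_y=\pi\cup\{(x,y)\}$ and $\mathcal C'=\mathcal C(\pi_0)\cup\mathcal C(\pi_1)$. Then*
$$\omega(\mathcal C')\le(1+\theta)\,\omega(\mathcal C(\pi)),\qquad\omega\big(\mathcal C'\triangle\,\mathcal C(\pi)\big)\le3\theta\,\omega(\mathcal C(\pi)).$$

*Proof.* To cover $\pi_y$, keep each $g\in\mathcal C(\pi)$ with $g(x)=y$, and replace every other $g$ by $\mathcal J(\pi,g,x)$. The two covers obtained have total weight at most $(1+\theta)\omega(\mathcal C(\pi))$, so minimality gives the first bound. Since $\mathcal C'$ is a cover of $\pi$, Lemma A.3 gives the second. ∎

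### A.3 Proof of Proposition 2.4

For $|P|\le m$, define
$$\tilde\mu_P=\sum_{\pi\in\{0,1\}^P}\ \sum_{g\in\mathcal C(\pi)}\omega(g)\,1_{\mathcal F[\pi]}\,p_g,\qquad\mu_P=\frac{\tilde\mu_P}{4Q^\ell}.$$
By Lemmas A.2–A.4, the total mass of $\tilde\mu_P$ is at most $(1+\theta)^m\cdot2Q^\ell\le4Q^\ell$.

Let $\mathcal F[\pi]$ be a $P$-cell, so that $\mathcal C(\pi)\ne\emptyset$. By Lemma A.1, each $g\in\mathcal C(\pi)$ has $p_g(\mathcal F[\pi])\ge1-m\kappa\ge1/2$. Hence
$$\tilde\mu_P(\mathcal F[\pi])\ge\omega(\mathcal C(\pi))/2\ge1/2.$$
This proves the first condition of Definition 2.3 with $d=\ln(8Q^\ell)=O(\ell\ln(2\ell m/\gamma))$.

For the second condition, let $|P|<m$ and $x\notin P$, and take $\mathcal C'$ from Lemma A.4. On $\mathcal F[\pi]$, the measure $\tilde\mu_{P\cup\{x\}}$ equals $\sum_{g\in\mathcal C'}\omega(g)1_{\mathcal F[\pi_{g(x)}]}\,p_g$. A function $g\in\mathcal C'\cap\mathcal C(\pi)$ contributes at most $\kappa\omega(g)$ to the $\ell_1$ difference from $\tilde\mu_P$. The remaining functions contribute at most $3\theta\omega(\mathcal C(\pi))$ in total. The difference is therefore at most
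$$4\kappa\,\omega(\mathcal C(\pi))\le8\kappa\,\tilde\mu_P(\mathcal F[\pi])\le\gamma\,\tilde\mu_P(\mathcal F[\pi]).\qquad∎$$

## Appendix B. Individual Privacy Accounting

**Proof of Proposition 2.2.** Let $k=2\ln(2/\delta)/\varepsilon\ge1$, so that $k\Delta\le1/5$. Fix a history, and put $y=k\psi$ and $\chi=6k^2c$. Then $|y|\le1/5$ and $0\le\chi\le1/4$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we get
$$e^{-y-\chi}\le1-y+2y^2-\chi/2,\qquad e^y\le1+y+y^2.$$
Since $p/p'=e^{-\psi}\,\mathbb E_p[e^\psi]$, Jensen's inequality gives
$$\mathbb E_p\big[(p/p')^ke^{-\chi}\big]\le\mathbb E_p[e^{-y-\chi}]\;\mathbb E_p[e^y]\le\exp\big(3\mathbb E_p[y^2]-\mathbb E_p[\chi]/2\big)\le1.$$
Let $\mathcal L$ be the log-likelihood ratio of the whole transcript. Iterating over the draws gives $\mathbb E[e^{k\mathcal L}]\le e^{6k^2V}\le e^{k\varepsilon/2}$ under the first process. By Markov's inequality, $\Pr[\mathcal L>\varepsilon]\le e^{-k\varepsilon/2}=\delta/2$.

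The auxiliary processes thus satisfy the DP inequality with $(\varepsilon,\delta/2)$. Returning to the actual transcripts adds at most $(1+e^\varepsilon)\delta/8\le\delta/2$. ∎

## Appendix C. Nets from Adaptively Thinned Samples

The next lemma follows the covering argument used for smoothed adversaries in [HRS21].

**Lemma C.1.** *Let $\mathcal R$ be a set system of VC dimension at most $v$, where $v\ge1$, on a finite probability space with law $p$. At each time $t=1,\dots,M$, where $M\ge2$, a fresh proposal $f_t\sim p$ is drawn and kept with probability $q_t(f_t)$. Suppose that $q_t$ is determined by the history before time $t$, and that $1\ge q_1\ge\dots\ge q_{M+1}\ge0$ pointwise. Let $0<\beta'\le1/2$ and $u_0=v\ln M+\ln(1/\beta')$. With probability at least $1-\beta'$, every $E\in\mathcal R$ that contains no kept proposal satisfies $p(q_{M+1}1_E)=O(u_0/M)$.*

*Proof.* We use two standard facts.

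- There is $\mathcal N\subseteq\mathcal R$ with $\ln|\mathcal N|=O(v\ln M)$ such that each $E\in\mathcal R$ has some $E'\in\mathcal N$ with $p(E\triangle E')\le1/M$ [Hau95].
- With probability at least $1-\beta'/2$, every set $E\triangle E'$ with $E,E'\in\mathcal R$ contains at most $2Mp(E\triangle E')+O(u_0)$ proposals. This is the relative VC inequality [BBL05, Theorem 5.1].

Let $k(E')$ count the kept proposals in $E'$. A Bernoulli variable $\iota$ of mean $q$ satisfies $\mathbb E[e^{-\iota}]\le e^{-q/2}$. Conditioning step by step, each fixed $E'$ satisfies
$$\mathbb E\exp\Big(\frac12\sum_{t\le M}p(q_t1_{E'})-k(E')\Big)\le1.$$
Apply Markov's inequality, a union bound over $\mathcal N$, and the monotonicity of $q_t$. With probability at least $1-\beta'/2$,
$$\tfrac M2\,p(q_{M+1}1_{E'})\le k(E')+O(u_0)\qquad\text{for all }E'\in\mathcal N.$$
If $E$ contains no kept proposal, then its neighbor $E'\in\mathcal N$ has $k(E')=O(u_0)$ by the second fact. Hence $p(q_{M+1}1_E)\le p(q_{M+1}1_{E'})+1/M=O(u_0/M)$. ∎
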